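\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hmargin=1in,vmargin=.9in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\BD}{\boldsymbol{D}}
\newcommand{\BG}{\boldsymbol{G}}
\newcommand{\BH}{\boldsymbol{H}}
\newcommand{\BJ}{\boldsymbol{J}}
\newcommand{\BM}{\boldsymbol{M}}
\newcommand{\BP}{\boldsymbol{P}}
\newcommand{\BR}{\boldsymbol{R}}
\newcommand{\BU}{\boldsymbol{U}}
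\newcommand{\BV}{\boldsymbol{V}}
\newcommand{\BW}{\boldsymbol{W}}
\newcommand{\BY}{\boldsymbol{Y}}
\newcommand{\BZ}{\boldsymbol{Z}}
\newcommand{\BPi}{\boldsymbol{\Pi}}
\newcommand{\BSigma}{\boldsymbol{\Sigma}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\bf A Short Proof of Neural Collapse and Minority Collapse under Cross-entropy Loss with Imbalanced Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The unconstrained feature model is a standard tool for explaining neural collapse. Hong and Ling described its minimizer under the cross-entropy loss with imbalanced data: features collapse within each class, the mean predictions have a block structure, and with two class sizes there are four regimes of the regularization parameter. Their proof proposes a solution in each regime and shows that the resulting nonlinear system is solvable. We give a short, self-contained proof in which no solution is constructed. It applies the optimality condition to two kinds of vectors supplied by symmetry. The first gives the minority collapse threshold, now for any number of class sizes. The second confines two softmax probabilities to an ellipse, and the four regimes follow by elementary inequalities. We also show that two sign assertions in the original statement need correction, and that with a bias term the two middle regimes can alternate.
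\end{abstract}

\section{Introduction}

Late in training, the last layer of a deep classifier tends to take a rigid form. Features with the same label merge, and for balanced data the class means form an equiangular tight frame (ETF). This is the neural collapse (${\cal NC}$) of Papyan, Han and Donoho~\cite{PHD20}. Much of its theory uses the unconstrained feature model (UFM), in which the features are optimized directly~\cite{MPP22,FHLS21,ZDZ21}. When the class sizes differ, the small classes may also merge with one another. Fang, He, Long and Su~\cite{FHLS21} called this \emph{minority collapse}.

Hong and Ling~\cite{HL24} settled the imbalanced cross-entropy model in two main theorems. Their Theorem~3.1 gives the structure of the minimizer for arbitrary class sizes. Their Theorem~3.2 describes four regimes when there are two class sizes, and locates the onset of minority collapse. (Throughout, we refer to the arXiv version of~\cite{HL24}.) Most of their proof section concerns the second theorem. For each regime they propose a solution and a subgradient of the nuclear norm, derive a nonlinear system, and prove that it has a root.

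Our starting point is that a minimizer exists in any case, so necessary conditions are enough. The contributions are as follows.
(i) We prove both theorems from one elementary optimality lemma. One set of scalar relations covers all four regimes. The pseudo-inverse formulas, the subgradient certificates, the four solvability arguments, the implicit differentiation and the separate endpoint estimates of~\cite{HL24} are not needed.
(ii) The collapse threshold takes a few lines, and it holds for any number of class sizes (Theorem~\ref{thm:main1}(e)).
(iii) Two inequalities printed in~\cite[Theorem 3.2(a)]{HL24}, namely $a>0$ and $d>0$, are false in general. We give counterexamples, prove corrected inequalities, and prove every other assertion of that theorem.
(iv) We show that the function separating the two middle regimes need not be monotone, which was left open in~\cite{HL24} (Proposition~\ref{prop:ex}).

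\subsection{Notation}
Vectors and matrices are set in bold. We write $\I$ for an identity matrix, $\bone$ and $\BJ$ for an all-ones vector and matrix, and $\be_k$ for a standard basis vector. For an index set $\Gamma$, its indicator vector is $\bone_\Gamma$, and $\I_\Gamma=\diag(\bone_\Gamma)$. The Euclidean or operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the nuclear norm is $\|\cdot\|_*$. Singular value decompositions (SVDs) keep only the positive singular values.

\subsection{Organization}
Section~\ref{s:prelim} sets up the model and reviews earlier work. Section~\ref{s:main} states the results, and Section~\ref{s:proof} proves them.

\section{Preliminaries}\label{s:prelim}

\subsection{Unconstrained feature model}
There are $K\ge2$ classes, of sizes $n_1,\dots,n_K\geq 1$, and $N=\sum_kn_k$. Put
\[
\BY=[\be_1\bone_{n_1}^\top,\dots,\be_K\bone_{n_K}^\top]\in\RR^{K\times N},\qquad
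\BD=\BY\BY^\top=\diag(n_1,\dots,n_K).
\]
The cross-entropy loss is $\ell_{CE}(\bz,\be_k)=\log\sum_ie^{z_i}-z_k$, summed over columns when the arguments are matrices. For a feature dimension $p\ge K$ and parameters $\lambda_W,\lambda_H,\lambda_b>0$, the UFM minimizes
\begin{equation}\label{eq:ufm}
\frac1N\ell_{CE}(\BW^\top\BH+\bb\bone_N^\top,\BY)+\frac{\lambda_W}2\|\BW\|_F^2+\frac{\lambda_H}2\|\BH\|_F^2+\frac{\lambda_b}2\|\bb\|^2
\end{equation}
over the weights $\BW\in\RR^{p\times K}$, the features $\BH\in\RR^{p\times N}$ and the bias $\bb\in\RR^K$. Let $\lambda_Z=\sqrt{\lambda_W\lambda_H}$. In terms of the prediction matrix $\BZ=\BW^\top\BH$, the model has the convex form
\begin{equation}\label{eq:cvx}\tag{\bf UFM}
\min_{\BZ\in\RR^{K\times N},\,\bb\in\RR^K}{\cal L}(\BZ,\bb):=\frac1N\ell_{CE}(\BZ+\bb\bone_N^\top,\BY)+\lambda_Z\|\BZ\|_*+\frac{\lambda_b}2\|\bb\|^2.
\end{equation}
This reduction is known~\cite{RFP10,ZDZ21}; its proof is included in that of Theorem~\ref{thm:main1}(d). We allow $\lambda_b=\infty$, meaning that $\bb=0$ and $1/\lambda_b=0$. We abbreviate
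\[
\lambda:=N\lambda_Z .
\]

\subsection{Neural collapse}

\paragraph{${\cal NC}$ on balanced data:}
The ETF structure of the minimizers is proved for several versions of the model in~\cite{MPP22,FHLS21,ZDZ21}, among other works.

\paragraph{${\cal NC}$ on imbalanced data:}
For the bias-free problem, Thrampoulidis, Kini, Vakilian and Behnia~\cite{TKVB22} proved uniqueness of the optimal $\BZ$, studied the limit of vanishing regularization, and excluded minority collapse for $\lambda<1/2$. The sharp threshold for two class sizes is due to~\cite{HL24}. Thresholds for arbitrary class sizes are known in two other models: the squared loss~\cite{D23}, and cross-entropy with nonnegative features~\cite{DTNH24}. Averaging the loss class by class restores the ETF~\cite{LXSH26}. We know of no proof of the four-regime theorem other than the original one.

\paragraph{Sources of the argument:}
That a unique minimizer inherits the symmetries of the problem is classical. It gives the block structure in~\cite{HL24}, and Du, He and Su~\cite{DHS26} apply it to general group actions in a related model. We claim no novelty for this step, nor for Lemma~\ref{lem:opt}, which is a form of the standard optimality condition for the nuclear norm~\cite{W92}. From~\cite{HL24} we also take the parametrization~\eqref{eq:barZb}, the function $\xi$, the variable $t$, and the use of the ratios~\eqref{eq:ratio}. Their estimate $x_1(t)x_2(t)\le1$ is the boundary case of our Cauchy--Schwarz step in the proof of Theorem~\ref{thm:main2}(a). What is new is the direct derivation of the thresholds and regimes from necessary conditions. The proofs assume no result from these papers.

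\section{Main results}\label{s:main}

\begin{definition}[\bf Clusters]
Let $N_1,\dots,N_J$ be the different class sizes. The $j$-th cluster is the set of classes $\Gamma_j=\{k:n_k=N_j\}$.
\end{definition}

\begin{theorem}\label{thm:main1}
Problem~\eqref{eq:cvx} has exactly one minimizer $(\BZ,\bb)$, and the following hold.
\begin{enumerate}[(a)]
\item {\bf (Within-class collapse)} $\BZ=\bar\BZ\BY$ for a matrix $\bar\BZ\in\RR^{K\times K}$ of mean predictions. Moreover $\bone_K^\top\bar\BZ=0$ and $\bone_K^\top\bb=0$.

\item {\bf (Block structure)} There are scalars $a_j,a_{jj'},c_j$ with
\[
\bar\BZ=\sum_ja_j\I_{\Gamma_j}+\sum_{j,j'}a_{jj'}\bone_{\Gamma_j}\bone_{\Gamma_{j'}}^\top,\qquad
\bb=\sum_jc_j\bone_{\Gamma_j},\qquad a_j+\sum_{j'}a_{j'j}|\Gamma_{j'}|=0.
\]

\item {\bf (Balanced case)} If every $n_k$ equals $N/K$, then $\bb=0$ and $\bar\BZ=a(K\I-\BJ)$. Here $a=0$ if $\lambda\ge\sqrt{N/K}$, and otherwise
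\[
a=\frac1K\log\Big(\frac{\sqrt K}{\sqrt N\lambda_Z}-K+1\Big).
\]

\item {\bf (Weights and features)} Let $\bar\BU\bar\BSigma\bar\BV^\top$ be an SVD of $\bar\BZ\BD^{1/2}$, and let $\kappa=(\lambda_H/\lambda_W)^{1/4}$. The minimizers of~\eqref{eq:ufm} are the triples $(\BW,\bar\BH\BY,\bb)$ with
\[
\BW=\kappa\BR\bar\BSigma^{1/2}\bar\BU^\top,\qquad
\bar\BH=\kappa^{-1}\BR\bar\BSigma^{1/2}\bar\BV^\top\BD^{-1/2},\qquad \BR^\top\BR=\I .
\]
The Gram matrices of $\BW$, $\bar\BH$ and $\bar\BZ=\BW^\top\bar\BH$ are invariant under permutations within clusters. Thus, in each of these three matrices, the columns of a cluster have equal lengths and equal pairwise inner products.

\item {\bf (Collapse of a cluster)} Let $|\Gamma_j|\ge2$. If $\lambda<\sqrt{N_j}$, then $a_j>0$, so the mean predictions in $\Gamma_j$ are distinct. If $\lambda\ge\sqrt{N_j}$, then $a_j=0$, so they coincide.
\end{enumerate}
\end{theorem}

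Parts (a)--(d) are~\cite[Theorem 3.1]{HL24}, where the scale $\kappa$ and the isometry $\BR$ are suppressed. Part (e) is obtained there for one or two clusters.

Now take two clusters: $A$ has $k_A\ge2$ classes of size $n_A$, and $B$ has $k_B\ge2$ classes of size $n_B<n_A$. By Theorem~\ref{thm:main1}, there are unique scalars $a,b,c,d,m$ such that
\begin{equation}\label{eq:barZb}
\bar\BZ=\begin{bmatrix}\alpha\I_{k_A}-a\BJ&-b\BJ\\-c\BJ&\beta\I_{k_B}-d\BJ\end{bmatrix},\qquad
\begin{aligned}\alpha&=k_Aa+k_Bc,\\ \beta&=k_Ab+k_Bd,\end{aligned}\qquad
\bb=m\bs,\quad \bs:=\begin{bmatrix}k_B\bone_{k_A}\\-k_A\bone_{k_B}\end{bmatrix}.
\end{equation}
The statement involves the function $\xi$ of~\cite{HL24}. For $\sqrt{n_B}\le\lambda\le\sqrt{n_A}$ and $t\ge0$, set
\begin{equation}\label{def:fg}
\begin{gathered}
S_t=\sqrt{K(k_Bn_A+k_An_Bt^2)},\qquad
m_t=\frac{\lambda_Z}{\lambda_b}\cdot\frac{n_A-n_Bt}{S_t},\qquad
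w_t=\frac{k_A}{S_t/\sqrt{n_A}-k_B},\\
f(t)=\log\Big[\Big(\frac{\sqrt{n_A}}\lambda-1\Big)(k_A+k_Bw_t)+1\Big]-k_A\log w_t-Kk_Am_t,\\
g(t)=k_A+k_Be^{-Km_t}-\frac{S_t}{\lambda t},\qquad g(0)=-\infty.
\end{gathered}
\end{equation}
We will see that $f$ increases strictly to $+\infty$. Let $t^*$ be its root, or $0$ if it has none, and define
\[
\xi=\xi(\lambda_Z,\lambda_b):=g(t^*)\in[-\infty,\infty).
\]

\begin{theorem}[\bf The four regimes]\label{thm:main2}
For two clusters as above and any $\lambda_b\in(0,\infty]$, the minimizer~\eqref{eq:barZb} satisfies the following.
\begin{enumerate}[(a)]
\item If $\lambda\le\sqrt{n_B}$, then $b,c,\alpha>0$ and $a-c+d-b\le0$. Also $\beta\ge0$, with equality exactly when $\lambda=\sqrt{n_B}$.

\item If $\sqrt{n_B}<\lambda<\sqrt{n_A}$ and $\xi<0$, then $b,c>0$ and $\beta=0$, so the lower right block of $\bar\BZ$ is $(k_A/k_B)b\BJ$. For some $\eps>0$, we have $\xi<0$ for all $\lambda\in[\sqrt{n_B},\sqrt{n_B}+\eps]$.

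\item If $\sqrt{n_B}<\lambda<\sqrt{n_A}$ and $\xi\ge0$, then $b=c=d=0<a$, so the only nonzero block of $\bar\BZ$ is $a(k_A\I-\BJ)$. For some $\eps>0$, we have $\xi>0$ for all $\lambda\in[\sqrt{n_A}-\eps,\sqrt{n_A}]$.

\item If $\lambda\ge\sqrt{n_A}$, then $\bar\BZ=0$.

\item If $\lambda_b=\infty$, then $\xi(\cdot,\infty)$ has a unique zero $\lambda^*\in(\sqrt{n_B}/N,\sqrt{n_A}/N)$. It is negative for $\lambda_Z<\lambda^*$ and positive for $\lambda_Z>\lambda^*$.
\end{enumerate}
\end{theorem}

This is~\cite[Theorem 3.2]{HL24}, with the boundary cases $\xi=0$ and $\lambda=\sqrt{n_A}$ added, and with one correction. Part (a) is printed there with $a,d>0$, where we have $\alpha>0$ and $\beta\ge0$. Proposition~\ref{prop:ex} below shows that both printed inequalities can fail. The correction does not affect the collapse threshold~\cite[Corollary 3.3]{HL24}, which is Theorem~\ref{thm:main1}(e) with $N=k_An_A+k_Bn_B$.

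\begin{corollary}[\bf Minority collapse threshold]
The mean predictions of the classes in $B$ coincide if and only if
\[
\frac{n_A}{n_B}\ge\frac1{k_A}\Big(\frac1{\lambda_Z\sqrt{n_B}}-k_B\Big).
\]
\end{corollary}

The last result is not used in proving the theorems. Its third part shows that Theorem~\ref{thm:main2}(e) does not extend to all finite $\lambda_b$.

\begin{proposition}[\bf Counterexamples]\label{prop:ex}
\quad
\begin{enumerate}[(a)]
\item In the setting of Theorem~\ref{thm:main2}, $d<0$ whenever $\lambda$ is equal or sufficiently close to $\sqrt{n_B}$.
\item If $(k_A,k_B,n_A,n_B,\lambda)=(2,1000,4,1,1)$ and $\lambda_b$ is sufficiently small, then $a<0$.
\item If $(k_A,k_B,n_A,n_B)=(n,n^2,n^2,1)$, $N\lambda_b=2n$ and $n$ is sufficiently large, then $\xi$ has the signs $-,+,-,+$ at $\lambda=1,2,20,n$.
\end{enumerate}
\end{proposition}

\section{Proof}\label{s:proof}

\subsection{Optimality condition}

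A minimizer $(\BZ,\bb)$ exists because ${\cal L}$ is continuous and coercive. Let $\BP$ be the columnwise softmax of $\BZ+\bb\bone_N^\top$. Then $\BG:=\BY-\BP$ is the negative gradient of $\ell_{CE}(\cdot,\BY)$ at that matrix.

\begin{lemma}\label{lem:opt}
At any minimizer, $\bb=\BG\bone_N/(N\lambda_b)$, and the range of $\BZ$ lies in that of $\BG$. For every eigenvector $\bu$ of $\BZ\BZ^\top$ there is $\rho\ge0$ such that
\[
\BZ^\top\bu=\rho\,\BG^\top\bu,\qquad \|\BG^\top\bu\|\le\lambda\|\bu\|,\quad\text{with equality if }\rho>0.
\]
\end{lemma}

\begin{proof}
The formula for $\bb$ is stationarity in $\bb$. Let $\bu,\bv$ be unit vectors. Adding $\eps\bu\bv^\top$ to $\BZ$ raises the nuclear norm by at most $\eps$, so letting $\eps\downarrow0$ gives $\bu^\top\BG\bv\le\lambda$. Hence $\|\BG\|\le\lambda$.

Suppose that $\bu,\bv$ are singular vectors of $\BZ$ for a singular value $\sigma>0$. Subtracting $\eps\bu\bv^\top$ with $0<\eps<\sigma$ lowers the nuclear norm by $\eps$, so $\bu^\top\BG\bv\ge\lambda$. Equality in Cauchy--Schwarz gives $\BG\bv=\lambda\bu$ and $\BG^\top\bu=\lambda\bv$. The first identity proves the inclusion of ranges. The second proves the last claim with $\rho=\sigma/\lambda$. For an eigenvector with eigenvalue $0$, take $\rho=0$.
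\end{proof}

\subsection{Proof of Theorem~\ref{thm:main1}}

\paragraph{Uniqueness and Theorem~\ref{thm:main1}(a), (b)}
Since $\bone_K^\top\BG=0$, Lemma~\ref{lem:opt} puts every minimizer in the subspace $\{\bone_K^\top\BZ=0,\ \bone_K^\top\bb=0\}$. There ${\cal L}$ is strictly convex. Indeed, $\|\bb\|^2$ is strictly convex in $\bb$, and the second derivative of $\ell_{CE}(\cdot,\be_k)$ in a direction $\bv$ is the variance of the entries of $\bv$ under the softmax distribution, which is positive for nonzero $\bv\perp\bone_K$. So the minimizer is unique, and every symmetry of ${\cal L}$ fixes it.

Exchanging two samples of one class is a symmetry, which gives (a). So is exchanging two classes of equal size together with their samples. Hence $\BPi\bar\BZ\BPi^\top=\bar\BZ$ and $\BPi\bb=\bb$ for every permutation $\BPi$ within clusters. Thus $\bb$ is constant on clusters, and $\bar Z_{kl}$ depends only on the clusters of $k$ and $l$ and on whether $k=l$. With the zero column sums, this is (b). It follows that $\BP=\bar\BP\BY$, where $\bar\BP$ has the same symmetry.

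\paragraph{Theorem~\ref{thm:main1}(e)}
Take $k\ne l$ in $\Gamma_j$ and put $\bu=\be_k-\be_l$. By the block structure,
\[
\bar\BZ\bu=\bar\BZ^\top\bu=a_j\bu,\qquad(\I-\bar\BP)^\top\bu=\gamma_j\bu,\qquad
\gamma_j:=1-\bar P_{kk}+\bar P_{lk}>0.
\]
So $\bu$ is an eigenvector of $\BZ\BZ^\top=\bar\BZ\BD\bar\BZ^\top$. Lemma~\ref{lem:opt} gives $a_j\ge0$ and $\gamma_j\sqrt{N_j}\le\lambda$, with equality in the latter if $a_j>0$. Since $\bar P_{kk}=e^{a_j}\bar P_{lk}$, there are two possibilities:
\[
a_j=0\ \text{ and }\ 1=\gamma_j\le\lambda/\sqrt{N_j},\qquad\text{or}\qquad
a_j>0\ \text{ and }\ 1>\gamma_j=\lambda/\sqrt{N_j}.
\]
This proves (e), and also that
\begin{equation}\label{eq:gamma}
\gamma_j=\min\{1,\lambda/\sqrt{N_j}\}.
\end{equation}

\paragraph{Theorem~\ref{thm:main1}(c)}
With one cluster, (a) and (b) give $\bb=0$ and $\bar\BZ=a(K\I-\BJ)$. Then $\gamma_1=K/(e^{Ka}+K-1)$, and~\eqref{eq:gamma} gives the stated value of $a$.

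\paragraph{Theorem~\ref{thm:main1}(d)}
For any $\BW,\BH$, let $\BU\BSigma\BV^\top$ be an SVD of $\BW^\top\BH$. Then
\[
\lambda_W\|\BW\|_F^2+\lambda_H\|\BH\|_F^2\ge\lambda_W\|\BW\BU\|_F^2+\lambda_H\|\BH\BV\|_F^2
\ge2\lambda_Z\langle\BW\BU,\BH\BV\rangle=2\lambda_Z\|\BW^\top\BH\|_*.
\]
Equality means that $\BW=\BW\BU\BU^\top$, $\BH=\BH\BV\BV^\top$ and $\kappa^{-1}\BW\BU=\kappa\BH\BV$. This last matrix has Gram matrix $\BSigma$, so it equals $\BR\BSigma^{1/2}$ with $\BR^\top\BR=\I$. As $p\ge K$, every $K\times N$ matrix has a factorization of this kind. The minimizers of~\eqref{eq:ufm} are therefore exactly these factorizations of the optimal $\BZ$, with the optimal $\bb$.

The rows of $\BD^{-1/2}\BY$ are orthonormal, so $\BZ=\bar\BU\bar\BSigma(\bar\BV^\top\BD^{-1/2}\BY)$ is an SVD, and the formulas follow. With $\BM=\bar\BZ\BD^{1/2}$, the three Gram matrices are
\[
\kappa^2(\BM\BM^\top)^{1/2},\qquad \kappa^{-2}\BD^{-1/2}(\BM^\top\BM)^{1/2}\BD^{-1/2},\qquad\bar\BZ^\top\bar\BZ.
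\]
They commute with each permutation within clusters, because $\bar\BZ$, $\bar\BZ^\top$ and $\BD$ do. \qed

\subsection{Optimality condition for two clusters}

The matrix $\bar\BP$ has four kinds of off-diagonal entries, all positive. A sample from $A$ gives probability $x$ to each class of $B$, and $x'$ to each wrong class of $A$. A sample from $B$ gives probability $y$ to each class of $A$, and $y'$ to each wrong class of $B$. By~\eqref{eq:gamma} and the definition of the softmax,
\begin{gather}
k_Ax'+k_Bx=\gamma_A=\min\{1,\lambda/\sqrt{n_A}\},\qquad k_Ay+k_By'=\gamma_B=\min\{1,\lambda/\sqrt{n_B}\},\label{eq:lin}\\
x/x'=e^{a-c-Km},\qquad y/y'=e^{d-b+Km}.\label{eq:ratio}
\end{gather}
Thus $a-c+d-b\le0$ means $xy\le x'y'$, that is, $k_Ak_Bxy\le(\gamma_A-k_Bx)(\gamma_B-k_Ay)$. Expanding the product gives
\begin{equation}\label{eq:equiv}
a-c+d-b\le0\iff\frac{k_Bx}{\gamma_A}+\frac{k_Ay}{\gamma_B}\le1.
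\end{equation}

Next we apply Lemma~\ref{lem:opt} to the vector $\bs$ of~\eqref{eq:barZb}. It is an eigenvector of $\BZ\BZ^\top$, because $\BZ\BZ^\top\bs$ is constant on clusters and sums to zero. The vector $\BG^\top\bs$ has $k_An_A$ entries equal to $Kk_Bx$, followed by $k_Bn_B$ entries equal to $-Kk_Ay$. The same holds for $\BZ^\top\bs$ with $(c,b)$ in place of $(x,y)$. Since $\|\bs\|^2=Kk_Ak_B$, the lemma gives
\begin{equation}\label{eq:ellipse}
m=\frac{n_Ax-n_By}{N\lambda_b},\qquad Q(x,y):=K(k_Bn_Ax^2+k_An_By^2)\le\lambda^2,
\end{equation}
and $(c,b)=\rho(x,y)$. According as $\rho=0$ or $\rho>0$,
\begin{equation}\label{eq:alt}
\text{either}\quad b=c=0,\qquad\text{or}\quad b,c>0\ \text{ and }\ Q(x,y)=\lambda^2.
\end{equation}
Relations~\eqref{eq:lin}--\eqref{eq:alt} hold in every regime.

\subsection{Proof of Theorem~\ref{thm:main2}}

The numbers $\alpha$ and $\beta$ are the coefficients $a_j$ of the two clusters, so Theorem~\ref{thm:main1}(e) gives their signs. The remaining task is to decide the alternative~\eqref{eq:alt}.

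\paragraph{Theorem~\ref{thm:main2}(a)}
Let $\lambda\le\sqrt{n_B}$. By Cauchy--Schwarz and~\eqref{eq:ellipse},
\[
\frac{k_Bx}{\gamma_A}+\frac{k_Ay}{\gamma_B}=\frac{k_B\sqrt{n_A}\,x+k_A\sqrt{n_B}\,y}\lambda\le\frac{\sqrt{Q(x,y)}}\lambda\le1.
\]
Hence $a-c+d-b\le0$ by~\eqref{eq:equiv}. If $b=c=0$, this would read $\alpha/k_A+\beta/k_B\le0$, whereas $\alpha>0$ and $\beta\ge0$. So $b,c>0$.

\paragraph{Theorem~\ref{thm:main2}(d)}
Let $\lambda\ge\sqrt{n_A}$. Then $\gamma_A=\gamma_B=1$ and $\alpha=\beta=0$. Since $b,c\ge0$, we get $a,d\le0$, so $k_Bx+k_Ay\le1$ by~\eqref{eq:equiv}.

If $n_Ax>n_By$, then $m\ge0$. So $x\le x'$ by~\eqref{eq:ratio} and $Kx\le1$ by~\eqref{eq:lin}, whence
\[
Q(x,y)<Kn_Ax\,(k_Bx+k_Ay)\le n_A.
\]
Otherwise $m\le0$, and in the same way $Ky\le1$ and $Q(x,y)\le Kn_By\le n_B$. In both cases $Q(x,y)<\lambda^2$. So $b=c=0$ by~\eqref{eq:alt}, and $\bar\BZ=0$.

\paragraph{Theorem~\ref{thm:main2}(b), (c)}
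Let $\sqrt{n_B}\le\lambda\le\sqrt{n_A}$, so that $\gamma_A=\lambda/\sqrt{n_A}$, $\gamma_B=1$ and $\beta=0$. For $0<z<\gamma_A/k_B$, put $z'=(\gamma_A-k_Bz)/k_A$ and
\[
\phi(z)=\log(1-\gamma_A+z')+(k_A-1)\log z'-k_A\log z.
\]
Each term decreases strictly in $z$, and $\phi(z)\to\infty$ as $z\to0$. By the definition of $\gamma_A$ we have $e^\alpha=(1-\gamma_A+x')/x'$. By~\eqref{eq:barZb} we have $Kc=\alpha-k_A(a-c)$ and $b-d=Kb/k_B$. Substituting~\eqref{eq:lin} and~\eqref{eq:ratio} yields
\begin{equation}\label{eq:cb}
Kc=\phi(x)-Kk_Am,\qquad 1/y=k_A+k_Be^{Kb/k_B-Km}.
\end{equation}

Parametrize the ellipse $Q=\lambda^2$ in the first quadrant by its slope $t\ge0$, as $(x_t,y_t)=(\lambda/S_t,\lambda t/S_t)$. Then $x_t<\gamma_A/k_B$, and the quantities in~\eqref{def:fg} are $w_t=x_t/x_t'$ and
\[
m_t=\frac{n_Ax_t-n_By_t}{N\lambda_b},\qquad f(t)=\phi(x_t)-Kk_Am_t,\qquad g(t)=k_A+k_Be^{-Km_t}-1/y_t.
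\]
As $t$ grows, $x_t$ decreases to $0$ and $y_t$ increases, so $m_t$ does not increase. Hence $f$ and $g$ increase strictly, $f\to\infty$, and $t^*=\min\{t\ge0:f(t)\ge0\}$. We now compare $(x,y)$ with the point at $t^*$.

\smallskip
\emph{Suppose $b,c>0$.} By~\eqref{eq:alt}, $(x,y,m)=(x_t,y_t,m_t)$ for $t=y/x$. Then~\eqref{eq:cb} gives $f(t)>0>g(t)$. So $t^*\le t$ and $\xi\le g(t)<0$.

\smallskip
\emph{Suppose $b=c=0$ and $\xi\le0$.} Write $x_*,y_*,m_*$ for the values at $t^*$. There are two cases.
\begin{itemize}
\item If $n_A(x_*-x)\ge n_B(y_*-y)$, then $m_*\ge m$. From $f(t^*)\ge0$ and~\eqref{eq:cb} we get $\phi(x_*)\ge Kk_Am_*\ge\phi(x)$. So $x_*\le x$, and hence $y_*\le y$.
\item If $n_A(x_*-x)<n_B(y_*-y)$, then $m_*\le m$. From $g(t^*)\le0$ and~\eqref{eq:cb} we get $1/y_*\ge k_A+k_Be^{-Km_*}\ge1/y$. So $y_*\le y$, and hence $x_*\le x$.
\end{itemize}
But $Q(x,y)\le\lambda^2=Q(x_*,y_*)$, so the two points coincide. Therefore $Q(x,y)=\lambda^2$, and $\xi=0$ by~\eqref{eq:cb}.

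\smallskip
Together with~\eqref{eq:alt}, these two facts show that
\begin{equation}\label{eq:crit}
\xi<0\iff b,c>0,\qquad\qquad Q(x,y)<\lambda^2\ \Longrightarrow\ \xi>0.
\end{equation}
For $\lambda<\sqrt{n_A}$ we have $\alpha>0=\beta$, so the equivalence gives the matrices in (b) and (c).

At $\lambda=\sqrt{n_B}$ we proved $b,c>0$, and at $\lambda=\sqrt{n_A}$ we proved $Q(x,y)<\lambda^2$. By~\eqref{eq:crit}, $\xi$ is negative at the left endpoint and positive at the right one. Since $f$ is continuous in $(t,\lambda)$ and strictly increasing in $t$, the number $t^*$ is continuous in $\lambda$. So is $\xi$, as a map into $[-\infty,\infty)$. Both signs therefore persist near the endpoints.

\paragraph{Theorem~\ref{thm:main2}(e)}
If $\lambda_b=\infty$, then $m_t=0$. By~\eqref{def:fg}, $f(t)$ decreases in $\lambda$, so $t^*$ is nondecreasing in $\lambda$. Since $S_t/t$ decreases in $t$, the function $\xi=K-S_{t^*}/(\lambda t^*)$ is nondecreasing in $\lambda$, and strictly increasing where it is finite. It is continuous and has opposite signs at the endpoints, which proves (e). \qed

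\subsection{Counterexamples: Proof of Proposition~\ref{prop:ex}}

\paragraph{Proposition~\ref{prop:ex}(a)}
At $\lambda=\sqrt{n_B}$ we have $\beta=0$ and $b>0$, so $d=-k_Ab/k_B<0$. The minimizer is unique and locally bounded in $\lambda$, hence continuous in $\lambda$. So $d<0$ nearby as well.

\paragraph{Proposition~\ref{prop:ex}(b)}
Comparison with ${\cal L}(0,0)$ gives $\lambda_b\|\bb\|^2\le2\log K$. So $4x-y=N\lambda_bm\to0$ as $\lambda_b\to0$. Theorem~\ref{thm:main2}(a) and~\eqref{eq:alt} give $Q(x,y)=1$. Hence $y/x\to4$ and $1/x\to\omega:=\sqrt{1002\cdot4032}\in(2009.9,2010)$. By~\eqref{eq:lin},
\[
\frac{x'}x\to\frac{\omega/2-1000}2>2.47,\qquad\frac{y'}y\to\frac{\omega/4-2}{1000}>0.5.
\]
For small $\lambda_b$, \eqref{eq:ratio} therefore gives $c-a+b-d>\log1.235>0.2$. Also $e^\alpha<1/x'<2010$, so $\alpha<8$. If $a\ge0$, then $c\le\alpha/1000<0.008$. Since $\beta=0$ and $b/c=y/x$, this gives
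\[
c-a+b-d\le c\,(1+1.002\,y/x)<6c<0.05,
\]
a contradiction.

\paragraph{Proposition~\ref{prop:ex}(c)}
The signs at $\lambda=1$ and $\lambda=n$ are given by Theorem~\ref{thm:main2}. Fix $\lambda\in\{2,20\}$, put $t=n\tau$, and let $n\to\infty$. Uniformly for bounded $\tau$,
\[
S_t=n^3+\frac{1+\tau^2}2n^2+O(n),\qquad w_t\to\frac2{1+\tau^2},\qquad Km_t\to\frac\lambda2,\qquad
\frac{f(t)}n\to\log\frac{1+\tau^2}2-\frac\lambda2.
\]
As $f$ is increasing, $t^*/n\to\sqrt{2e^{\lambda/2}-1}$. Hence
\[
\frac\xi K\to e^{-\lambda/2}-\frac1{\lambda\sqrt{2e^{\lambda/2}-1}}.
\]
This limit is positive at $\lambda=2$, since $4(2e-1)>e^2$. It is negative at $\lambda=20$, since $800<e^{10}$. \qed

\end{document}
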